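# The Weakest Notion of Predictability That Implies Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Raman, and Tewari showed that PAC and online learnability are incomparable with uniform generatability. We determine exactly how far this separation extends. Call a property of hypothesis classes a *notion of predictability* if, like PAC and online learnability, it is inherited through finite label patterns and is preserved by swapping labels and by finite unions. Each of the three modes of generation has a weakest such notion that guarantees it. For uniform generation it is finiteness, and for non-uniform generation it is online learnability. For generation in the limit it is the finiteness of a new parameter, the *Branch dimension*, a condition strictly between online and PAC learnability. In each case, one explicit class defeats every notion that does not imply the stated condition. We also show that a class of Littlestone dimension $d$ is a union of $d+1$ classes with eventually unbounded closure, and that $d+1$ is optimal.

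## 1 Introduction

A generator observes positive examples of an unknown hypothesis and must eventually produce new ones. Kleinberg and Mullainathan [KM24] proved that this is possible for every countable class. Li, Raman, and Tewari [LRT24] separated three modes of generation and compared the strongest, uniform generation, with prediction. Among countable classes, they found that neither PAC nor online learnability implies it, and that it implies neither.

For the two weaker modes, every countable class is generatable, so the comparison has to be made on uncountable classes. These appear as soon as hypotheses have real parameters. There is also no reason to stop at the VC and Littlestone dimensions, since the right condition may be a different one. We therefore ask which conditions of the kind used in prediction force a class to be generatable.

### 1.1 Main Contributions

**(1)** We answer this question for all three modes.

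**Theorem (Informal).** *A notion of predictability guarantees a mode of generation if and only if it implies the condition in the middle column. Otherwise it admits the class in the last column, which is not generatable in that mode.*

| Mode | Weakest sufficient notion | Unavoidable counterexample |
|---|---|---|
| Uniform | Finite size | Complements of singletons, or the class in the next row |
| Non-uniform | Finite Littlestone dimension | Left and right rays in a suitable order |
| In the limit | Finite Branch dimension | Branches of the infinite binary tree |

The first two rows have short proofs. The last row is our main result.

**(2)** To prove the last row, we establish a structure theorem.

**Theorem (Informal).** *In a class of finite Branch dimension, all but countably many hypotheses $h$ have the following property. Some finite set of labels of $h$ determines a finite list of infinite sets, and every hypothesis with those labels contains one of these sets up to finitely many points.*

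**(3)** The Branch dimension forbids two patterns, one for each label. We construct a class showing that forbidding only the positive pattern does not suffice. It also shows that generatability in the limit is not closed under unions of PAC learnable classes. A second example has finite Branch dimension but satisfies none of the sufficient conditions of [LRT24].

**(4)** Online learnability does imply one of those conditions, and we find the exact bound.

**Theorem (Informal).** *A class of Littlestone dimension $d$ is a union of $d+1$ classes with the Eventually Unbounded Closure property. For every $d$, some such class needs $d+1$.*

### 1.2 Related Works

The closest work is [LRT24], whose Theorem 4.1 is the separation we start from. In later work [LRT26], the same authors show that Littlestone dimension $d$ allows generation with $O(d\log(1+T/d))$ mistakes in $T$ rounds. Classes of finite Littlestone dimension on a countable space are countable, whereas our main theorem concerns uncountable classes.

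Li, Han, Jiang, and Gao [LHJG26] characterize generatability in the limit by the existence of a compatible assignment of finite witnesses. They also show that finite label patterns cannot decide it: the cofinite sets and the infinite sets have the same patterns, and only the former are generatable. We determine when finite patterns do force generatability, with the two labels treated alike.

Hanneke, Karbasi, Mehrotra, and Velegkas [HKMV25] and Bai, Panigrahi, and Zhang [BPZ26] proved that generatability in the limit is not closed under finite unions. The earlier counterexamples known to us have infinite VC dimension. The nested branching dimension of Wang and Ye [WY26] concerns private uniform generation. Despite the similar name, it is defined through infinite intersections and differs from our parameter.

## 2 Preliminaries

### 2.1 Notation

Every class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is defined over a countably infinite example space $\mathcal X$, which may vary with the class. Write $\operatorname{supp}(h)=\{x:h(x)=1\}$ and $\overline{\mathcal H}=\{1-h:h\in\mathcal H\}$. A class has *Uniformly Unbounded Support* (UUS) if all its supports are infinite.

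For a finite set $S$ contained in some support, the *closure* $\langle S\rangle_{\mathcal H}$ is the intersection of all supports containing $S$. The *Closure dimension* $\operatorname C(\mathcal H)$ is the supremum of $|S|$ over such sets with finite closure, and is $0$ if there are none. A class has the *Eventually Unbounded Closure* (EUC) property if every support contains a finite set with infinite closure.

A *cylinder* is the set of all functions in $\{0,1\}^{\mathcal X}$ that extend a given labeling of finitely many examples. For a cylinder $V$, let $V[x=b]=\{h\in V:h(x)=b\}$. For strings, $\sigma\preceq\tau$ means that $\sigma$ is a prefix of $\tau$.

### 2.2 Generatability

A *generator* $\mathcal G$ maps finite sequences of examples to examples. It is *correct* for $h$ at time $t$ if
$$\mathcal G(x_{1:t})\in\operatorname{supp}(h)\setminus\{x_1,\dots,x_t\}.$$

**Definition 2.1.** A UUS class $\mathcal H$ is:

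- *generatable in the limit* if some generator is correct at all sufficiently large times, for every $h\in\mathcal H$ and every enumeration of $\operatorname{supp}(h)$;
- *non-uniformly generatable* if there are a generator and numbers $(d_h)_{h\in\mathcal H}$ such that the generator is correct for $h$ on every sequence from $\operatorname{supp}(h)$ with at least $d_h$ distinct entries;
- *uniformly generatable* if, in addition, $d_h$ can be chosen independently of $h$.

### 2.3 Predictability

PAC and online learnability are equivalent to finiteness of the VC dimension $\operatorname{VC}(\mathcal H)$ and of the Littlestone dimension $\operatorname L(\mathcal H)$, respectively [VC71, Lit88]. We set $\operatorname L(\emptyset)=-1$. The next two definitions record what these conditions have in common.

**Definition 2.2 (Local embedding).** A class $\mathcal H'\subseteq\{0,1\}^{\mathcal X'}$ *embeds locally* in $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, written $\mathcal H'\sqsubseteq\mathcal H$, if the following holds. For every finite $F\subseteq\mathcal X'$ there is an injection $\iota:F\to\mathcal X$ such that every $h'\in\mathcal H'$ agrees on $F$ with $h\circ\iota$ for some $h\in\mathcal H$.

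**Definition 2.3 (Notion of predictability).** A property $\mathcal P$ of classes is a *notion of predictability* if:

- **(P1)** $\mathcal H\in\mathcal P$ and $\mathcal H'\sqsubseteq\mathcal H$ imply $\mathcal H'\in\mathcal P$;
- **(P2)** $\mathcal H\in\mathcal P$ implies $\overline{\mathcal H}\in\mathcal P$;
- **(P3)** $\mathcal P$ contains the union of any two of its classes on the same space.

We say that $\mathcal P$ *guarantees* a mode of generation if every UUS class in $\mathcal P$ is generatable in that mode.

Finiteness, online learnability, and PAC learnability are notions of predictability. Property (P3) is the feature of prediction that [LRT24, Section 4] contrasts with generation.

### 2.4 Existing Results

**Theorem 2.1** ([KM24]; [LRT24, Theorems 3.3, 3.5, C.2, C.4]). *Let $\mathcal H$ be UUS.*

1. *$\mathcal H$ is uniformly generatable if and only if $\operatorname C(\mathcal H)<\infty$. This holds if $\mathcal H$ is finite.*
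2. *$\mathcal H$ is non-uniformly generatable if and only if it is the union of a non-decreasing sequence of classes of finite Closure dimension. This holds if $\mathcal H$ is countable (see also [CP24]).*
3. *$\mathcal H$ is generatable in the limit if it is a finite union of EUC classes, or the union of a non-decreasing sequence of EUC classes.*

**Theorem 2.2** ([She90]; see [ALMM19]). *$\operatorname L(\mathcal H)=\infty$ if and only if, for every $n$, there are examples $x_1,\dots,x_n$ and $h_1,\dots,h_n\in\mathcal H$ with $h_i(x_j)=\mathbf 1\{i\le j\}$.*

We also need two standard lemmas. The first is the usual extraction of a convergent sequence in NIP theories [Sim15]. Call an infinite set $C\subseteq\mathcal X$ *convergent* for $\mathcal H$ if each $h\in\mathcal H$ is constant on all but finitely many points of $C$. Denote that constant by $h(C)$. Infinite subsets of convergent sets are convergent.

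**Lemma 2.3.** *If $\operatorname{VC}(\mathcal H)<\infty$, every infinite set of examples has a convergent subset.*

*Proof.* List the set and put $k=\operatorname{VC}(\mathcal H)+1$. Color each increasing $k$-tuple with a labeling that no hypothesis realizes on it. By Ramsey's theorem, all $k$-tuples of some infinite subsequence have the same color. A hypothesis taking both values infinitely often on that subsequence would realize this labeling on one of them. ∎

**Lemma 2.4.** *Every uncountable class $\mathcal E$ has a nonempty subclass $\mathcal Z$ such that each cylinder meeting $\mathcal Z$ contains uncountably many members of $\mathcal Z$. In particular, $\operatorname L(\mathcal E)=\infty$.*

*Proof.* Delete the members of every cylinder whose intersection with $\mathcal E$ is countable. There are countably many cylinders, so only countably many hypotheses are deleted, and the remainder $\mathcal Z$ is as required. Each cylinder meeting $\mathcal Z$ is divided by some example into two cylinders meeting $\mathcal Z$. Repeating this gives shattered Littlestone trees of every depth. ∎

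## 3 Characterizations of the Notions That Guarantee Generation

### 3.1 Uniform and Non-uniform Generatability

Both characterizations use the following example. Fix a bijection $\nu:\mathbb Q\to\mathbb N$ and let
$$\mathcal X=\{(q,i):q\in\mathbb Q,\ 1\le i\le\nu(q)\}.$$
Thus each rational is replaced by a finite block. For irrational $r$, let $h_r(q,i)=\mathbf 1\{q<r\}$. Let $\mathcal H_{\rm ray}$ be the UUS class consisting of all $h_r$ and all $1-h_r$.

**Lemma 3.1.** *$\mathcal H_{\rm ray}$ is not non-uniformly generatable. It belongs to every notion of predictability that contains a class of infinite Littlestone dimension.*

*Proof.* Suppose $\mathcal G$ is a non-uniform generator. Let $R_d$ be the set of irrationals $r$ for which $d$ distinct examples suffice for both $h_r$ and $1-h_r$. By the Baire category theorem, some $R_d$ is dense in a nonempty open interval $I$.

Choose a rational $q\in I$ with $\nu(q)\ge d$, and present the entire block of $q$. Let $(q',i)$ be the output. It must be correct for $h_r$ whenever $q<r\in R_d$, and for $1-h_r$ whenever $q>r\in R_d$. In particular it is new, so $q'\ne q$. Choose $r\in R_d$ strictly between $q$ and $q'$. One of $h_r$ and $1-h_r$ contains the block and omits the output, a contradiction.

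Now let $\mathcal H\in\mathcal P$ with $\operatorname L(\mathcal H)=\infty$. The supports of the $h_r$ form a chain, so any finite set can be ordered to make all their traces final segments. By Theorem 2.2, the class of all $h_r$ embeds locally in $\mathcal H$. Apply (P1), (P2), and (P3). ∎

**Theorem 3.2 (Uniform and non-uniform generation).** *Let $\mathcal P$ be a notion of predictability.*

1. *$\mathcal P$ guarantees uniform generation if and only if all its classes are finite.*
2. *$\mathcal P$ guarantees non-uniform generation if and only if all its classes have finite Littlestone dimension.*

*Proof.* For (2), necessity is Lemma 3.1. For sufficiency, a class of finite Littlestone dimension is countable by Lemma 2.4, so Theorem 2.1 applies.

Sufficiency in (1) is also part of Theorem 2.1. Necessity uses an infinite version of the unavoidable traces of Balogh and Bollobás [BB05]. Let $\mathcal H\in\mathcal P$ be infinite. By Lemma 3.1, we may assume $\operatorname L(\mathcal H)<\infty$.

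Start with $\mathcal H_1=\mathcal H$. Given an infinite $\mathcal H_i$, choose $x_i$ on which its members disagree, and a label $b_i$ such that $\mathcal H_{i+1}=\{h\in\mathcal H_i:h(x_i)=b_i\}$ is infinite. Choose $h_i\in\mathcal H_i\setminus\mathcal H_{i+1}$. After passing to a subsequence and using (P2), we may assume that all $b_i$ equal $1$. Then $h_i(x_i)=0$, and $h_j(x_i)=1$ for $j>i$.

By Ramsey's theorem, we may also assume that $h_j(x_i)$ has the same value for all $j<i$. The value $0$ would contradict Theorem 2.2. Hence $h_j(x_i)=\mathbf 1\{i\ne j\}$, and (P1) puts the complements of singletons in $\mathcal P$. In that class every finite set is its own closure, so it is not uniformly generatable. ∎

### 3.2 Generatability in the Limit

A Littlestone tree prescribes the labels of a hypothesis only along its own path. The trees we need prescribe the labels off the path as well.

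**Definition 3.1 (Branch dimension).** Let $b\in\{0,1\}$. A *$b$-tree of depth $d$* for $\mathcal H$ consists of examples $x_\sigma$, indexed by the nonempty binary strings of length at most $d$, and hypotheses $h_\tau\in\mathcal H$, indexed by $\tau\in\{0,1\}^d$, such that
$$h_\tau(x_\sigma)=b\quad\Longleftrightarrow\quad\sigma\preceq\tau .$$
Let $\operatorname B_b(\mathcal H)$ be the supremum of the depths of $b$-trees. The *Branch dimension* is
$$\operatorname B(\mathcal H)=\max\{\operatorname B_0(\mathcal H),\operatorname B_1(\mathcal H)\}.$$

A tree of depth $0$ is a single hypothesis. The examples of a tree are necessarily distinct.

We build trees by *joining*. Let $T_0,T_1$ be $b$-trees of depth $d$, and let $y_0,y_1$ be examples. Suppose that, for each $i\in\{0,1\}$, all hypotheses of $T_i$ have label $b$ at $y_i$, and label $1-b$ at $y_{1-i}$ and at every example of $T_{1-i}$. Placing each $T_i$ below $y_i$ then gives a $b$-tree of depth $d+1$.

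**Proposition 3.3.** *Finite Branch dimension is a notion of predictability. Moreover,*
$$\operatorname L(\mathcal H)<\infty\ \Longrightarrow\ \operatorname B(\mathcal H)<\infty\ \Longrightarrow\ \operatorname{VC}(\mathcal H)<\infty,$$
*and neither implication can be reversed. Finiteness of $\operatorname B_1(\mathcal H)$ already implies finite VC dimension.*

The proof is in Appendix A. We begin the characterization with necessity, which uses a familiar almost disjoint family. Let $\mathcal H_{\rm br}$ be the class on nonempty binary strings whose supports are the sets $\{\sigma:\sigma\preceq\beta\}$ for $\beta\in\{0,1\}^{\mathbb N}$.

**Lemma 3.4 (Necessity in Theorem 3.7).** *$\mathcal H_{\rm br}$ is not generatable in the limit. If $\operatorname B(\mathcal H)=\infty$, then $\mathcal H_{\rm br}$ embeds locally in $\mathcal H$ or in $\overline{\mathcal H}$.*

*Proof.* The adversary builds $\beta$ one bit at a time and reveals its prefixes in order. Whenever the output properly extends the current prefix, the next bit is chosen to disagree with the output. No output is then an unseen prefix of $\beta$.

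Since $\operatorname B_0(\mathcal H)=\operatorname B_1(\overline{\mathcal H})$, we may assume $\operatorname B_1(\mathcal H)=\infty$. Given finitely many strings of length at most $d$, take a $1$-tree of depth $d$ and put $\iota(\sigma)=x_\sigma$. The branch $\beta$ is matched by $h_{\beta_1\cdots\beta_d}$. ∎

For sufficiency, we divide the hypotheses into two kinds.

**Definition 3.2.** A cylinder $V$ is *tame* for $\mathcal H$ if there is a finite nonempty list of convergent sets such that every $h\in\mathcal H\cap V$ has $h(C)=1$ for some $C$ on the list. A hypothesis of $\mathcal H$ is *exceptional* if it lies in no tame cylinder.

Subcylinders of tame cylinders are tame.

**Lemma 3.5 (Structure).** *If $\operatorname B(\mathcal H)<\infty$, then only countably many hypotheses are exceptional.*

The idea is that uncountably many exceptional hypotheses give many pairs of regions in which the examples dividing one region have a constant label on the other. If that label is always $1$, we obtain deep $0$-trees. If the label $0$ is always available, we obtain half of the zeros needed to join two $1$-trees. The failure of tameness supplies the other half.

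*Proof.* By Proposition 3.3, $\operatorname{VC}(\mathcal H)<\infty$. Suppose uncountably many hypotheses are exceptional, and apply Lemma 2.4 to them to obtain $\mathcal Z$.

A *cell* is a cylinder meeting $\mathcal Z$. An example $x$ *splits* a cell $V$ if both $V[x=0]$ and $V[x=1]$ are cells. Otherwise, write $V(x)$ for the common label of $x$ on $\mathcal Z\cap V$. Every cell is split by some example, and no cell is tame.

A *state* is a pair $(U,D)$, where $U$ is a cell and $D\subseteq\mathcal X$, such that every cell contained in $U$ is split by a member of $D$. A *substate* of $(U,D)$ is a state $(U',D')$ with $U'\subseteq U$ and $D'\subseteq D$. The pair $(\{0,1\}^{\mathcal X},\mathcal X)$ is a state.

If $(U,D)$ is a state, $U'\subseteq U$ is a cell, and $F$ is finite, then $(U',D\setminus F)$ is a state. Indeed, any cell $V\subseteq U'$ has a subcell that fixes all labels on $F$. A member of $D$ splitting this subcell lies outside $F$ and splits $V$.

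**Claim.** *For every state $(V,D)$ and every cell $W$, there are a substate $(V',D')$ of $(V,D)$, a cell $W'\subseteq W$, and a label $v$ such that $W'(x)=v$ for all $x\in D'$.*

To prove this, call a finite set $A$ *free* if imposing any labeling of $A$ on $W$ gives a cell. The empty set is free, and free sets are shattered by $\mathcal H$. Take a free set of maximum size, and let $W_1,\dots,W_k$ be the resulting cells. By maximality, no example splits all of them. Hence $D$ is covered by the $2k$ sets
$$D_{i,v}=\{x\in D:W_i(x)=v\}.$$
Suppose no pair $(V',D_{i,v})$ with $V'\subseteq V$ is a state. Go through these sets in turn, each time shrinking the current cell, initially $V$, to one that no member of the set splits. The final cell is split by no member of $D$, a contradiction. So some $(V',D_{i,v})$ is a state, and we take $W'=W_i$. This proves the claim.

A *zero pair* in a state $(U,D)$ consists of a substate $(V,D_V)$ and a cell $W\subseteq U$ with $W(x)=0$ for all $x\in D_V$. There are two cases.

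**Case 1: some state has no zero pair.** Then none of its substates has one. We show by induction on $d$ that each of these substates $(U,D)$ has a $0$-tree of depth $d$ with examples in $D$ and hypotheses in $\mathcal Z\cap U$. For $d=0$, take any member of $\mathcal Z\cap U$.

For the inductive step, apply the claim to the state $(U,D)$ and the cell $U$. This gives a substate $(V,D_0)$ and a cell $W\subseteq U$. Apply it again to the state $(W,D)$ and the cell $V$, obtaining a substate $(V_1,D_1)$ of $(W,D)$ and a cell $V_0\subseteq V$. In both applications the label is $1$, since $(U,D)$ has no zero pair.

Thus $(V_0,D_0)$ and $(V_1,D_1)$ are substates of $(U,D)$, and every member of $\mathcal Z\cap V_i$ equals $1$ throughout $D_{1-i}$. Choose $y_i\in D_i$ splitting $V_i$. Induction gives a $0$-tree $T_i$ of depth $d$ for $(V_i[y_i=0],D_i)$. Joining these trees at $y_0,y_1$ completes the step. Hence $\operatorname B_0(\mathcal H)=\infty$.

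**Case 2: every state has a zero pair.** We prove the following by induction on $d$.

> For every state $(U,D)$ and every finite family $\mathcal C$ of convergent sets, there is a $1$-tree of depth $d$ whose examples lie in $D$ and whose hypotheses $h$ lie in $\mathcal H\cap U$ and satisfy $h(C)=0$ for all $C\in\mathcal C$.

Here the hypotheses need not belong to $\mathcal Z$. For $d=0$, the statement holds because $U$ meets $\mathcal H$ and is not tame.

For the inductive step, fix a zero pair $(V,D_V)$, $W$ in $(U,D)$. We first build infinitely many candidates for one half of the tree. Choose finite sets $F_1\subseteq F_2\subseteq\cdots$ with union $\mathcal X$ as the construction proceeds, so that $F_{t+1}$ contains all examples used at stage $t$. At stage $t$, let
$$W_t=\{h\in W:h(x)=0\text{ for all }x\in D_V\cap F_t\}.$$
This cylinder contains $\mathcal Z\cap W$, so it is a cell. Choose $y^t\in D\setminus F_t$ splitting $W_t$. Apply the induction hypothesis to $(W_t[y^t=1],D\setminus F_t)$ and $\mathcal C$, obtaining a $1$-tree $T^t$ of depth $d$.

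List $y^t$ and the examples of $T^t$ as $z^t_1,\dots,z^t_r$, where $r=2^{d+1}-1$. Different stages use disjoint sets of examples. By $r$ applications of Lemma 2.3, there is an infinite set $N$ of stages such that each
$$C_j=\{z_j^t:t\in N\},\qquad 1\le j\le r,$$
is convergent.

Now build the other half. Choose $y\in D_V$ splitting $V$. Apply the induction hypothesis to $(V[y=1],D_V)$ and $\mathcal C\cup\{C_1,\dots,C_r\}$, obtaining a $1$-tree $T$ of depth $d$. For all sufficiently large $t\in N$, both of the following hold.

- The hypotheses of $T$ vanish at $z_1^t,\dots,z_r^t$. There are finitely many of them, and each has finitely many positive examples in each $C_j$.
- The hypotheses of $T^t$ vanish at $y$ and at all examples of $T$. These finitely many examples lie in $D_V\cap F_t$, and the hypotheses of $T^t$ lie in $W_t$.

Join $T$ and $T^t$ at $y,y^t$. The resulting tree has its examples in $D$ and its hypotheses in $\mathcal H\cap U$, and each hypothesis satisfies $h(C)=0$ for all $C\in\mathcal C$. Hence $\operatorname B_1(\mathcal H)=\infty$.

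Both cases contradict $\operatorname B(\mathcal H)<\infty$. ∎

It remains to handle the two kinds of hypotheses at once. This needs an argument, since adding a countable class can destroy generatability (see Theorem 4.1). We use the race between finitely many infinite sets from [LRT24, Theorem 3.10]. We then let the exceptional hypotheses veto its proposal, in the spirit of the critical languages of [KM24]. The number of hypotheses with a veto equals the number of labels needed to reach a tame cylinder.

**Lemma 3.6 (Sufficiency in Theorem 3.7).** *Every UUS class of finite Branch dimension is generatable in the limit.*

*Proof.* By Lemma 3.5, the exceptional hypotheses can be listed as $g_1,g_2,\dots$, where the list may be finite or empty. Let $\mathcal G_0$ generate them in the limit. For each tame cylinder, fix a list of convergent sets as in Definition 3.2.

Write $\mathcal X=\{e_1,e_2,\dots\}$. For $S\subseteq\mathcal X$, let $V_m(S)$ be the cylinder that assigns $e_i$ the label $\mathbf 1\{e_i\in S\}$ for each $i\le m$. At time $t$, with $S_t=\{x_1,\dots,x_t\}$, the generator does the following.

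1. Let $m_t$ be the least $m\le t$ for which $V_m(S_t)$ is tame. If there is none, output $\mathcal G_0(x_{1:t})$ and end the round.
2. From the list for $V_{m_t}(S_t)$, choose a set $C_t$ maximizing $|C_t\cap S_t|$. Choose $z_t\in C_t\setminus(S_t\cup\{e_1,\dots,e_t\})$.
3. Output $z_t$ if $g_i(z_t)=1$ for every listed $g_i$ with $i\le m_t$ and $S_t\subseteq\operatorname{supp}(g_i)$. Otherwise, output $\mathcal G_0(x_{1:t})$.

Fix a target $h$ and an enumeration of its support. For each fixed $m$, the cylinder $V_m(S_t)$ eventually equals $V_m^\star:=V_m(\operatorname{supp}(h))$.

Suppose $h=g_n$. No $V_m^\star$ is tame, so at all sufficiently large times $m_t$ is either undefined or greater than $n$. At those times, $z_t$ is output only if $h(z_t)=1$, and it is unseen by construction. All other outputs come from $\mathcal G_0$, which is eventually correct.

Suppose $h$ is not exceptional. Some $V_m^\star$ is tame, and we take the least such $m$. Eventually $m_t=m$, and Step 2 always uses the list for $V_m^\star$. For $C$ on this list, $|C\cap S_t|$ tends to infinity if $h(C)=1$ and stays bounded otherwise. At least one set is of the first kind, so eventually $h(C_t)=1$.

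The listed sets of the first kind contain only finitely many zeros of $h$, and $z_t\notin\{e_1,\dots,e_t\}$. Hence eventually $h(z_t)=1$. Finally, each $g_i$ with $i\le m$ either satisfies $\operatorname{supp}(h)\subseteq\operatorname{supp}(g_i)$ or is eventually inconsistent with $S_t$. So from some time on, Step 3 outputs $z_t$, which is correct. ∎

**Theorem 3.7 (Generation in the limit).** *For every class $\mathcal H$, the following are equivalent.*

1. *Every UUS class that embeds locally in $\mathcal H$ or in $\overline{\mathcal H}$ is generatable in the limit.*
2. *$\operatorname B(\mathcal H)<\infty$.*

*Consequently, a notion of predictability guarantees generation in the limit if and only if all its classes have finite Branch dimension.*

*Proof.* Lemma 3.4 shows that (1) implies (2). Proposition 3.3 and Lemma 3.6 give the converse. The final statement follows from this equivalence, (P1), and (P2). ∎

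**Remark 3.1.** Unions of at most $k$ intervals in any countable linear order have finite Branch dimension. To see this, descend a $b$-tree while keeping a list of examples whose labels are already determined. Among sufficiently many descendants at one depth, three lie in the same gap of the list. Move to the middle one and add all three to the list. This increases the number of label changes along the order, and the depth needed depends only on the length of the list. A sufficiently deep tree therefore contains a hypothesis with more than $2k$ changes.

## 4 Two Examples on the Scope of Theorem 3.7

The class $\mathcal H_{\rm br}$ comes from $1$-trees alone. One might therefore expect Lemma 3.6 to hold with $\operatorname B_1$ in place of $\operatorname B$. It does not.

**Theorem 4.1.** *There is a UUS class $\mathcal H$ with $\operatorname B_1(\mathcal H)\le5$ that is not generatable in the limit. It is PAC learnable and is the union of two non-uniformly generatable classes, one of them countable.*

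*Proof.* Let $\mathcal X$ be the set of nonempty finite sequences of natural numbers, listed so that each sequence follows its proper prefixes. Let $\mathcal X_n$ be the first $n$ examples, and let $\mathcal X_\infty=\mathcal X$. For a sequence $\alpha$, let $P(\alpha)$ be its set of nonempty finite prefixes. Let $K(\alpha)$ be its set of one-step extensions, which is empty if $\alpha$ is infinite. Define
$$\operatorname{supp}(h_{n,\alpha})=(\mathcal X_n\setminus P(\alpha))\cup K(\alpha).$$
The class $\mathcal H$ consists of the $h_{n,\alpha}$ with $n$ and $\alpha$ both finite, and the $h_{\infty,\alpha}$ with $\alpha$ infinite.

The first part is countable. The second is the increasing union over $k$ of the subclasses with $\alpha_1\le k$, each of which has infinitely many common positive examples. Both parts are non-uniformly generatable by Theorem 2.1. Appendix B shows that $\operatorname B_1(\mathcal H)\le5$, so $\mathcal H$ is PAC learnable by Proposition 3.3.

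Suppose $\mathcal G$ generates $\mathcal H$ in the limit. We diagonalize in stages, as in [LRT24, Lemma 4.3], [HKMV25], and [BPZ26]. Stage $k$ starts with a sequence $\alpha^k$ of length $k$ and a finite stream $s_k$ avoiding $P(\alpha^k)$. Both are empty when $k=0$.

Choose $n\ge k$ such that $\mathcal X_n$ contains every entry of $s_k$, and extend $s_k$ to an enumeration of $\operatorname{supp}(h_{n,\alpha^k})$. At some later time, all of $\mathcal X_n\setminus P(\alpha^k)$ has appeared and $\mathcal G$ is correct. Let $s_{k+1}$ be the stream up to that time. The output is then an unseen element of $K(\alpha^k)$, which we call $\alpha^{k+1}$. Thus $s_{k+1}$ avoids $P(\alpha^{k+1})$.

Let $\alpha$ be the infinite sequence extending all the $\alpha^k$. The full stream avoids $P(\alpha)$ and contains $\mathcal X_k\setminus P(\alpha)$ for every $k$. It therefore enumerates $\operatorname{supp}(h_{\infty,\alpha})$. At the end of every stage, $\mathcal G$ outputs an element of $P(\alpha)$, a contradiction. ∎

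Next we show that Lemma 3.6 does not follow from the sufficient conditions of [LRT24].

**Theorem 4.2.** *Some UUS class of finite Branch dimension is neither a finite union of EUC classes nor the union of a non-decreasing sequence of EUC classes.*

*Proof.* Let $\mathcal X=\mathbb Q=\{q_1,q_2,\dots\}$. Choose pairwise disjoint sets $A_n$, each an increasing sequence of rationals converging to $q_n$. This can be done one point at a time, avoiding the finitely many points already chosen. Let $\mathcal H$ consist of the hypotheses $\ell_r$ for $r\in\mathbb R$ and $a_n,c_n$ for $n\in\mathbb N$, where
$$\operatorname{supp}(\ell_r)=\mathbb Q\cap(-\infty,r),\qquad
\operatorname{supp}(a_n)=A_n,\qquad
\operatorname{supp}(c_n)=A_n\cup\{q_1,\dots,q_n\}.$$

In a $b$-tree of depth $2$, each of the labelings $(0,1)$ and $(1,0)$ of the top two examples is realized by two distinct hypotheses. This is impossible among the $\ell_r$, whose supports are nested, and among the $a_n$, whose supports are disjoint. It is also impossible among the $c_n$: if $i<j$, $c_n(q_i)=0$, and $c_n(q_j)=1$, then $q_j\in A_n$, which determines $n$. By Proposition 3.3, $\operatorname B(\mathcal H)<\infty$.

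If $\mathcal H$ is a finite union of classes, one of them contains infinitely many $c_n$. Every finite set lies in the supports of two of these, and those supports have finite intersection. That class is not EUC.

Finally, suppose $\mathcal H=\bigcup_k\mathcal H_k$ with $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. By the Baire category theorem, $\{r:\ell_r\in\mathcal H_k\}$ is dense in some nonempty open interval $I$ for some $k$. Choose $q_n\in I$ and increase $k$ until $a_n\in\mathcal H_k$. Every finite $S\subseteq A_n$ lies in the support of some $\ell_r\in\mathcal H_k$ with $r<q_n$. Then $\langle S\rangle_{\mathcal H_k}\subseteq A_n\cap(-\infty,r)$ is finite, so $\mathcal H_k$ is not EUC. ∎

## 5 Extension to EUC Covers of Online Learnable Classes

For an EUC class, a generator eventually knows an infinite subset of the target and needs no further data. The class $\{c_n\}$ above shows that countability does not give a finite cover by such classes. Online learnability does.

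**Theorem 5.1.** *Every UUS class with $\operatorname L(\mathcal H)=d<\infty$ is a union of $d+1$ EUC classes. For every $d\ge0$, some UUS class with $\operatorname L(\mathcal H)=d$ is not a union of $d$ EUC classes.*

*Proof. Upper bound.* By Lemma 2.4, we can list $\mathcal H$ as $h_1,h_2,\dots$, allowing repetitions. By Theorem 2.2, there is a $k$ such that every $k$-tuple of examples omits some labeling $1^a0^{k-a}$. Ramsey's theorem gives an infinite sequence of distinct points of $\operatorname{supp}(h_i)$ whose increasing $k$-tuples all omit this labeling for the same $a$. Let $S_i$ be its first $a$ points and $C_i$ the rest. Every hypothesis whose support contains $S_i$ has only finitely many zeros on $C_i$.

Let $\mathcal K\subseteq\mathcal H$ be nonempty, with all its supports containing $S_i$. We claim that, for all but finitely many $z\in C_i$,
$$\operatorname L(\{h\in\mathcal K:h(z)=0\})<\operatorname L(\mathcal K).\tag{1}$$
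Finitely many hypotheses witness $\operatorname L(\mathcal K)$, and they all equal $1$ at all but finitely many $z\in C_i$. For such $z$, the part of $\mathcal K$ with label $1$ has full dimension. If the part with label $0$ did too, then $z$ would be the root of a deeper shattered tree. This proves (1).

Let $(i_t,j_t)_{t\ge1}$ list every pair in $\mathbb N\times\{0,\dots,d\}$ infinitely often. We choose distinct points $z_t\in C_{i_t}$ recursively, and put
$$\mathcal K_t=\{h\in\mathcal H:S_{i_t}\subseteq\operatorname{supp}(h),\ h(z_t)=0\}.$$
Write $\mathcal K_J=\bigcap_{s\in J}\mathcal K_s$, with $\mathcal K_\emptyset=\mathcal H$. We require $\operatorname L(\mathcal K_J\cap\mathcal K_t)<\operatorname L(\mathcal K_J)$ for every $J\subseteq\{1,\dots,t-1\}$ with $\mathcal K_J\ne\emptyset$. If no support in $\mathcal K_J$ contains $S_{i_t}$, this is automatic. Otherwise, apply (1) to the members whose supports do. Only finitely many choices of $z_t$ are excluded.

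The dimension can drop at most $d$ times while remaining nonnegative, so each hypothesis lies in at most $d$ of the classes $\mathcal K_t$. Hence the $d+1$ classes
$$\mathcal H^{(j)}=\mathcal H\setminus\bigcup_{t:j_t=j}\mathcal K_t,\qquad 0\le j\le d,$$
cover $\mathcal H$. If $h_i\in\mathcal H^{(j)}$, then $\langle S_i\rangle_{\mathcal H^{(j)}}$ contains the infinitely many $z_t$ with $(i_t,j_t)=(i,j)$. So each class is EUC.

*Lower bound.* Let $\mathcal H$ consist of the hypotheses on $\mathbb N$ with at most $d$ zeros. It shatters $d$ points, and always predicting $1$ on new examples makes at most $d$ mistakes. Thus $\operatorname L(\mathcal H)=d$.

Fix a cover by EUC classes. For $j=0,\dots,d$ in turn, let $g_j$ have zero set $\{z_0,\dots,z_{j-1}\}$, and let $\mathcal K_j$ be a class of the cover containing $g_j$. Choose a finite $S_j\subseteq\operatorname{supp}(g_j)$ that contains all earlier $S_i$ and has infinite closure in $\mathcal K_j$. Then choose $z_j\in\langle S_j\rangle_{\mathcal K_j}\setminus S_j$. This last choice keeps $S_j$ inside the next support.

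For $i<j$, the support of $g_j$ contains $S_i$ and omits $z_i$, so $g_j\notin\mathcal K_i$. The classes $\mathcal K_0,\dots,\mathcal K_d$ are therefore distinct. ∎

**Remark 5.1.** The pieces cannot be required to be uniformly generatable, even if any finite number is allowed. Adapting [LRT24, Lemma 3.9], take supports $A_n\cup B_{n,i}$ for $n,i\in\mathbb N$. Here all the sets are pairwise disjoint, $|A_n|=n$, and each $B_{n,i}$ is infinite. Predicting $0$ unless the label $1$ is forced makes at most two mistakes, so the Littlestone dimension is at most $2$. In any finite cover, one class contains two hypotheses sharing $A_n$ for infinitely many $n$. Its Closure dimension is infinite.

## 6 Discussion and Future Directions

Each mode of generation has an exact threshold among notions of predictability, and PAC learnability falls short of all three. These thresholds concern guarantees obtained from finite patterns. An individual class, such as the cofinite sets, can be generatable and have infinite Branch dimension. Three questions remain.

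**Conditions that treat the labels differently.** Theorem 4.1 shows that $\mathcal H_{\rm br}$ is no longer the only obstruction once (P2) is dropped.

**Question 6.1.** Is there a finite list of classes, none generatable in the limit, such that one of them embeds locally in each UUS class that is not generatable in the limit?

**Finite EUC covers.** Finite Littlestone dimension guarantees such a cover, and finite Branch dimension does not.

**Question 6.2.** Which forbidden patterns describe the weakest notion of predictability that guarantees a finite EUC cover?

**Computation.** Our generator uses a list of the exceptional hypotheses and a test for tameness. We make no claim that either is computable.

**Question 6.3.** Which oracles suffice to generate every class of finite Branch dimension in the limit?

## Appendix A. Proof of Proposition 3.3

A $b$-tree involves finitely many examples, which gives (P1). Swapping labels exchanges $0$-trees and $1$-trees, which gives (P2).

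For (P3), color the hypotheses of a $b$-tree of depth $m+n$ red and blue. We claim that its examples and hypotheses contain a red $b$-tree of depth $m$ or a blue $b$-tree of depth $n$. We use induction on $m$. If $m=0$, either some hypothesis is red or the whole tree is blue. If $m>0$, apply the induction hypothesis to the two halves below $x_0$ and $x_1$. Either one half contains a blue tree of depth $n$, or both contain red trees of depth $m-1$, which we join at $x_0,x_1$. For nonempty classes, it follows that
$$\operatorname B_b(\mathcal H\cup\mathcal H')\le\operatorname B_b(\mathcal H)+\operatorname B_b(\mathcal H')+1.$$

Given a $b$-tree of depth $d$, label node $\rho$ of a Littlestone tree by $x_{\rho b}$. The hypothesis $h_\tau$ realizes the path $\tau$, so $\operatorname B(\mathcal H)\le\operatorname L(\mathcal H)$. A shattered set of size $2^{d+1}$ carries both a $0$-tree and a $1$-tree of depth $d$. So finiteness of either $\operatorname B_0$ or $\operatorname B_1$ implies finite VC dimension.

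Thresholds on $\mathbb Q$ have infinite Littlestone dimension. Their Branch dimension is $0$, because a tree of depth $1$ requires two incomparable supports.

The class $\mathcal H_{\rm br}$ has infinite Branch dimension and VC dimension $1$. Indeed, two incomparable strings cannot both be positive, and a positive string cannot have a negative nonempty prefix. ∎

## Appendix B. The Bound in Theorem 4.1

Suppose the class has a $1$-tree of depth $6$. Fix parameters $(n,\alpha)$ for each of its hypotheses, and let $h_{n^\star,\alpha^\star}$ have the largest first parameter, possibly $\infty$. By symmetry, its index in the tree begins with $0$. From now on, consider only the half of the tree whose indices begin with $1$.

Let $\Gamma$ be the set of examples of this half that lie in $\mathcal X_{n^\star}$. They are zeros of $h_{n^\star,\alpha^\star}$, so $\Gamma\subseteq P(\alpha^\star)$. In particular, the prefix relation orders $\Gamma$ linearly.

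*Each support meets $\Gamma$ in an interval.* For $h_{n,\alpha}$, both $\mathcal X_n\cap\Gamma$ and $P(\alpha)\cap\Gamma$ are initial segments of $\Gamma$. The set $K(\alpha)\cap\Gamma$ is empty or consists of the first element of $\Gamma\setminus P(\alpha)$. Hence $\operatorname{supp}(h_{n,\alpha})\cap\Gamma$ is an initial segment of $\Gamma\setminus P(\alpha)$.

*If $x_\rho\notin\Gamma$, then all examples strictly below $\rho$ lie in $\Gamma$.* Every hypothesis $h_{n,\alpha}$ of the tree has $n\le n^\star$. On the examples of this half outside $\Gamma$, it therefore agrees with the indicator of $K(\alpha)$. All hypotheses below $\rho$ are positive at $x_\rho$, so they have the same $\alpha$ and agree on all those examples. They do not all agree on any example strictly below $\rho$, which proves the assertion.

It follows that there is an index $\rho$ of length at most $4$ such that $x_\rho$ and its four grandchildren lie in $\Gamma$. If all examples of this half at depth at most $3$ lie in $\Gamma$, take $\rho=1$. Otherwise, take a child of one that does not.

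Two of the four grandchildren lie on the same side of $x_\rho$ in $\Gamma$. A hypothesis below the farther one is positive there and at $x_\rho$, but negative at the nearer one. Its support does not meet $\Gamma$ in an interval, a contradiction. Hence $\operatorname B_1(\mathcal H)\le5$. ∎
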